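# A Forecast-Free Delivery Policy within a Constant Factor of the Optimal Online Policy in Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed delivery advertising, a publisher owes each campaign a contracted number of exposures to targeted users. Zhang et al. (2017) proposed to minimize the expected user traffic consumed until all contracts are fulfilled, where users are drawn independently from a known distribution and each sees at most one ad. We show that knowing the distribution is worth at most a constant factor in this model.

We give a randomized policy that starts with no information about the distribution. On every instance, its expected consumption is at most an absolute constant times that of the optimal online policy that knows the distribution. No assumption is made on contract sizes or on the number of campaigns or user types. Its expected time per user is polynomial in the size of the contract list and the number of users seen so far. For any fixed distribution and targeting, the ratio tends to 1 as the contracts grow, while no forecast-free policy has a worst-case ratio below 2.

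The proof rests on a learning theorem. Let $\tau$ be the median traffic needed, in hindsight, to show every ad once. With any fixed confidence, a log of $O(\tau/\varepsilon^2)$ users determines a $(1+\varepsilon)$-optimal online policy for all contract sizes at once, when computation is unrestricted. This sample size is optimal in the worst case.

## 1 Introduction

In guaranteed delivery (GD), advertisers buy exposures in advance, and the publisher must assign each arriving user to a contract immediately. Traffic that is not needed for these contracts can be sold again. Zhang et al. (2017) therefore introduced the *consumption minimization problem for user traffic* (CMPUT). They described the optimal online policy by an exponential-size recursion, and gave a flow based policy that is near optimal when the total volume is large compared with $1/p_{\min}$, where $p_{\min}$ is the probability of the rarest user type.

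Both policies take the user type distribution as input. The robustness theorem of that paper tolerates an inexact forecast, provided that every type probability has small relative error. Such a forecast is hard to obtain:

- A type is a combination of traits, so most types may be absent from the log.
- Small relative error on every type needs a log of length at least $1/p_{\min}$, which can far exceed the traffic that the contracts need.
- A new publisher has no log, and the users it spends on learning count as consumption.

We ask how much data is needed to deliver almost as well as the optimal online policy, and how much is lost with no data at all.

### 1.1 Contributions

All results concern the model of Section 2: users are i.i.d., each sees at most one ad, and the contracts are given at the start.

*Sample complexity of the optimal online policy.* Let $\tau$ be the median hindsight traffic needed to give each campaign one exposure. A log of $O(\tau\varepsilon^{-2}\log(2/\delta))$ users estimates the audience of every set of campaigns within a factor $1\pm\varepsilon$, with probability $1-\delta$ (Theorem 1). The bound has no further dependence on the number of campaigns or types. The dynamic program for the log then gives a $(1+O(\varepsilon))$-optimal policy for the true traffic, including the types missing from the log (Theorem 2).

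*Efficient forecast-free delivery policy.* Let $Z_{flow}$ be the flow lower bound of Zhang et al. Let $V_1$ be the optimal online consumption, with the distribution known, when every demand is 1. Algorithm 1 uses no forecast and has expected consumption
$$Z_{flow}+O\big(\sqrt{Z_{flow}V_1}+V_1\big)$$
(Theorem 3). Both $Z_{flow}$ and $V_1$ are lower bounds for every online policy. Hence:

1. On every instance, the policy is within an absolute constant of the optimal online policy that knows the distribution.
2. It is within $1+o(1)$ of the offline optimum whenever $V_1=o(Z_{flow})$.

*Lower bounds.* The constant cannot be below 2, and the sample size $\tau/\varepsilon^2$ cannot be improved in general (Theorem 4).

### 1.2 Related Works

Delivery plans computed from sampled forecasts appear in Vee, Vassilvitskii, and Shanmugasundaram (2010) and Chen et al. (2012). For unknown distributions, Devanur and Hayes (2009) and Devanur et al. (2019) obtain near optimal allocations when each request is small. For $m$ campaigns, results of the latter kind need demands of order $\varepsilon^{-2}\log m$. See also Faw, Singla, and Wang (2026) on allocation from few samples.

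For arbitrary demands with total $M$, any policy that never discards a usable user consumes at most $(1+\ln M)Z_{flow}$, because with $k$ exposures outstanding a user is usable with probability at least $k/Z_{flow}$. We know of no earlier sublogarithmic guarantee without a forecast. In the related load balancing problem, hiding the distribution does cost an unbounded factor in the worst-case ratio, which rises from $\Theta(\log\log d)$ to $\Theta(\sqrt{\log d})$ on $d$ machines (arXiv:2612.50517). A symmetric case of CMPUT is the coupon collector problem of Xu and Tang (2011).

Comparison with the optimal online policy follows Papadimitriou et al. (2021). Our linear program adapts theirs and that of Torrico and Toriello (2022).

Theorem 1 is a sparsification result in the tradition of Karger (1998) and Quanrud (2024), whose counting arguments lose a logarithm of the rank. We use the matching threshold $\tau$ to avoid that loss. This is close in spirit to Samorodnitsky (2020), who bounds the weight distribution of a code by its performance under erasures. Proposition 1 is a variant of Talagrand's (1995) control by several points, with two random points and one point of the event. Online forms of concentration were studied by Etesami, Mahloujifar, and Mahmoody (2020).

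We also borrow the Lovász extension (Lovász 1983), rollout policies (Bertsekas, Tsitsiklis, and Wu 1997), the doubly exponential scales of generic chaining (Talagrand 2005), and the idea of witness structures from balanced allocations (Vöcking 2003).

## 2 Consumption Minimization Model

There are $m$ campaigns with integer demands $W_i\ge1$ and total demand $M$. Users are drawn independently from a distribution $\mathcal D=(p_u)$ on finitely many types. An arriving user $u$ reveals the set $\Gamma(u)\subseteq[m]$ of campaigns that target it. The policy irrevocably gives the user to one of these campaigns or discards it. The *consumption* is the number of users who arrive until all demands are met.

A policy is *informed* if it knows $\mathcal D$. It is *forecast-free* if it knows only $W$ and the users seen so far.

The *audience* of $S\subseteq[m]$ is
$$f(S)=\Pr[\Gamma(u)\cap S\ne\emptyset].$$
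We assume $f(\{i\})>0$ for every $i$. For a demand vector $w$, write $w(S)=\sum_{i\in S}w_i$ and
$$Z(w)=\max_{S\ne\emptyset}\frac{w(S)}{f(S)}.$$
By max-flow min-cut, $Z(W)=Z_{flow}$. The maximum flow also gives a randomized *flow rule for $w$*. It offers each user to at most one campaign, and to campaign $i$ with overall probability $w_i/Z(w)$.

Let $V(w)$ be the least expected consumption of an informed online policy. It is nondecreasing in $w$. Theorem 1 of Zhang et al. states that the expected offline optimum is at least $Z(w)$. With $V_1=V(\mathbf 1)$, it follows that
$$V(W)\ge\max\{Z_{flow},V_1\},\qquad Z(\mathbf 1)\le V_1. \tag{1}$$

Let $\tau$ be the least integer such that, with probability at least $1/2$, a sample of $\tau$ users contains a distinct targeted user for each campaign. Markov's inequality and the union bound give
$$m\le\tau\le2V_1,\qquad f(S)\ge\frac1{2\tau}\quad(S\ne\emptyset). \tag{2}$$

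Hats, as in $\hat f,\hat Z,\hat V$, refer to the empirical distribution $\hat{\mathcal D}$ of a log of $N$ independent users. All constants in $O(\cdot)$ are absolute.

## 3 Theoretical Analysis

We first show that a short log determines all audiences. We then show that audiences suffice for near optimal delivery, and finally remove the need for a log.

### 3.1 Estimating All Audiences from a Short Log

The first proposition says that, with two users to choose from at each step, any likely event can be forced by forging very few users.

**Proposition 1.** *Let $\mathcal A$ be a set of sequences of $T$ users with $\Pr(\mathcal A)>0$, and let $z_1,z_1',\dots,z_T,z_T'$ be independent users. One can choose each $y_t$ from the first $t$ pairs' information so that $(y_1,\dots,y_T)\in\mathcal A$ always. The number $F$ of forged steps, those with $y_t\notin\{z_t,z_t'\}$, satisfies*
$$E[2^F]\le1/\Pr(\mathcal A).$$

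*Proof.* Let $r,r'$ be i.i.d. with values in $[1,2]$, and put $d=\frac12E|1/r-1/r'|$. Then $E[1/\max(r,r')]=E[1/r]-d$, and
$$E[r]\,E[1/r]-1=\tfrac12E\big[|r-r'|\cdot|1/r-1/r'|\big]\le d\le d\,E[r].$$
Hence
$$E[1/\max(r,r')]\le1/E[r]. \tag{3}$$

Let $g_t$ be the probability that $y_1,\dots,y_t$, completed by fresh users, lies in $\mathcal A$. Suppose $g_{t-1}>0$. Let $G(u)$ be the value of $g_t$ when $y_t=u$, so that $E[G(u)]=g_{t-1}$. Put $G^*=\max_uG(u)$.

If $\max\{G(z_t),G(z_t')\}\ge G^*/2$, choose the better of the two users. Otherwise forge a maximizer of $G$. With $r(u)=\max\{1,2G(u)/G^*\}$, in both cases
$$\frac{2^{\mathbf 1[\text{step }t\text{ is forged}]}}{g_t}=\frac{2/G^*}{\max\{r(z_t),r(z_t')\}}.$$
By (3), the conditional expectation is at most $2/(G^*E[r(u)])\le1/g_{t-1}$. So $2^{F_t}/g_t$ is a supermartingale, where $F_t$ counts the forged steps so far. Every $g_t$ is positive, so $g_T=1$. ∎

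**Theorem 1.** *For every instance and $0<\varepsilon\le1$,*
$$\Pr\big[\exists S:\ |\hat f(S)-f(S)|>\varepsilon f(S)\big]\le12\exp\Big(-\frac{\varepsilon^2N}{6\tau}\Big).$$

*Proof.* Apply Proposition 1 with $T=\tau$ to the event that defines $\tau$. Let $I$ be the set of campaigns that target none of the $2\tau$ real users. In the sequence $y$ these campaigns are matched to distinct forged users, so $|I|\le F$. Therefore
$$\sum_{S\subseteq[m]}(1-f(S))^{2\tau}=\sum_S\Pr[S\subseteq I]=E[2^{|I|}]\le2.$$
The empty set contributes 1. If $f(S)\le1/2$, then $1-f(S)\ge4^{-f(S)}$. If $f(S)>1/2$, then $16^{-\tau f(S)}\le4^{-m}$ by (2). Thus
$$\sum_{S\ne\emptyset}16^{-\tau f(S)}\le1+2^m4^{-m}\le\tfrac32.$$

Put $a=\varepsilon^2N/(3\tau)$. The claim is trivial if $a<\ln16$. Otherwise the Chernoff bound and $\tau f(S)\ge1/2$ bound the probability by
$$2\sum_{S\ne\emptyset}e^{-a\tau f(S)}\le3e^{-(a-\ln16)/2}=12e^{-a/2}.\qquad∎$$

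### 3.2 Learning the Optimal Online Delivery Policy

Let $\Phi\ge0$ be a function of the residual demand $v\le w$. Put $\Delta_i\Phi(v)=\Phi(v)-\Phi(v-e_i)$ if $v_i>0$, and $\Delta_i\Phi(v)=0$ otherwise. The *index policy of $\Phi$* gives user $u$ to a campaign $i\in\Gamma(u)$ with the largest $\Delta_i\Phi(v)$, and discards the user if no such index is positive. This rule is defined for every possible type.

Under this policy, the expected decrease of $\Phi$ in one step is
$$L_f\Phi(v)=E\max\Big\{0,\max_{i\in\Gamma(u)}\Delta_i\Phi(v)\Big\}=\int_0^\infty f\big(\{i:\Delta_i\Phi(v)>s\}\big)\,ds. \tag{4}$$
Call $\Phi$ a *certificate* for $(\mathcal D,w)$ if $L_f\Phi(v)\ge1$ for all nonzero $v\le w$. The Bellman equation of the optimal online policy reads $L_fV(v)=1$, so $V$ is a certificate.

**Proposition 2.** *Let $\Phi$ be a certificate for $(\mathcal D',w)$, where $\mathcal D'$ has audiences $f'$. If $c>0$ and $f(S)\ge cf'(S)$ for all $S$, then the index policy of $\Phi$ has expected consumption at most $\Phi(w)/c$ under $\mathcal D$.*

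*Proof.* By (4), $L_f\Phi(v)\ge cL_{f'}\Phi(v)\ge c$ for $v\ne0$. If $X$ is the consumption, summing over the first $t$ users gives $c\,E\min(X,t)\le\Phi(w)$. Let $t\to\infty$. ∎

**Theorem 2.** *Let $0<\varepsilon,\delta<1$ and $N\ge6\tau\varepsilon^{-2}\ln(12/\delta)$. With probability at least $1-\delta$ over the log, the following hold for all nonzero demand vectors $w$ at once.*

1. *The ratios $V(w)/\hat V(w)$ and $Z(w)/\hat Z(w)$ lie in $[1-\varepsilon,1+\varepsilon]$.*
2. *Under $\mathcal D$, the index policy of $\hat V$ has expected consumption at most $\frac{1+\varepsilon}{1-\varepsilon}V(w)$.*

*Proof.* By Theorem 1, with probability at least $1-\delta$ we have $(1-\varepsilon)f\le\hat f\le(1+\varepsilon)f$. This gives the claim for $Z$. Running the index policy of $V$ under $\hat{\mathcal D}$ shows $\hat V(w)\le V(w)/(1-\varepsilon)$. The index policy of $\hat V$ consumes at most $(1+\varepsilon)\hat V(w)$ under $\mathcal D$, and this also bounds $V(w)$. ∎

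**Remark 1.** Apart from Theorem 1, the proof uses only the inequalities between $f$ and $\hat f$. So the optimal policy is robust to any forecast that is accurate on audiences, however wrong it is on individual types. Computing $\hat V$ by the recursion takes exponential time, and we address this next.

### 3.3 Forecast-Free Delivery Policy

We replace $\hat V$ by a certificate that can be evaluated by simulation.

**Proposition 3.** *For every $\mathcal D$ and $w\ge\mathbf 1$ there is a certificate $\Phi$ with*
$$\Phi(w)\le Z(w)+O\big(\sqrt{Z(w)V_1}+V_1\big).$$
*If $\mathcal D$ is uniform on a given list of $N$ users, then any value $\Phi(v)$ can be estimated with mean absolute error at most $\eta$, in expected time polynomial in $m$, $N$, $w([m])$ and $1/\eta$.*

The policy works in rounds of doubling length. In each round it uses the past users as its log, and tries to deliver a proportional slice of the contracts. Exposures beyond a contract's demand are harmless, since those users can be discarded instead.

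> **Algorithm 1: Forecast-Free Delivery Policy**
>
> Input: the demands $W$.
>
> Set $\theta\gets1$ and observe one user. For $N=1,2,4,\dots$ perform round $N$:
>
> 1. Let $\hat{\mathcal D}$ be the empirical distribution of the first $N$ users. If some campaign targets none of them, go to line 5.
> 2. Set $\alpha\gets\min\{\theta,N/\hat Z(W)\}$ and $w_i\gets\lceil\alpha W_i\rceil$. Let $\Phi$ be the certificate of Proposition 3 for $(\hat{\mathcal D},w)$.
> 3. Run the index policy of $\Phi$ until $w$ is delivered or $4N$ users are spent. For each user, estimate the indices afresh, so that the largest error has expectation at most $1/(8N)$.
> 4. If $w$ was delivered, set $\theta\gets\theta-\alpha$, and stop if $\theta=0$.
> 5. Wait until at least $2N$ users have arrived in total.

**Theorem 3.** *There is an absolute constant $C$ such that, on every instance, the expected consumption of Algorithm 1 is at most*
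$$Z_{flow}+C\big(\sqrt{Z_{flow}V_1}+V_1\big)\ \le\ \Big(1+2C\sqrt{V_1/V(W)}\Big)V(W)\ \le\ (1+2C)\,V(W).$$
*The expected computation for the $t$-th user is polynomial in $m$, $\log M$ and $t$.*

The proofs of Proposition 3 and Theorem 3 are in the supplemental material.

**Remark 2.** The flow rule for $\mathbf 1$ gives $V_1\le(1+\ln m)Z(\mathbf 1)$. So if every demand is at least $B\ge1+\ln m$, the consumption is $\big(1+O(\sqrt{(1+\ln m)/B})\big)Z_{flow}$. This is the usual guarantee for large demands. Theorem 3 also covers small and mixed demands.

### 3.4 Lower Bounds

**Theorem 4.** *The following hold even if the policy knows the list of possible types and has unlimited computation.*

*(a) For every $\gamma<2$, every forecast-free policy has expected consumption above $\gamma V(W)$ on some instance.*

*(b) There is $c>0$ such that, for every $0<\varepsilon<c$ and every large even $m$, there is a family of unit-demand instances with a common $\tau\in[m,4m]$ and the following property. Every policy given a log of at most $c\tau/\varepsilon^2$ users has expected consumption at least $(1+c\varepsilon)V(W)$ on some member, even if it keeps learning during delivery.*

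The proof is in the supplemental material.

## 4 Conclusions and Future Works

In CMPUT, the data needed for near optimal delivery is governed by the traffic needed to show each ad once. Every policy must spend that much traffic anyway, so learning during delivery costs only a constant factor.

Our constant is large, and we have not tested the policy experimentally. It remains open whether the best forecast-free ratio is exactly 2, and whether a constant ratio is possible with an explicit index that needs no simulation. Traffic that drifts over time and pages with several ad slots are not covered here.

# Supplemental Material

## A Omitted Proofs

### Proof of Proposition 3

We build an informed policy whose only memory, besides the residual demand, is a clock. Its cost function yields the certificate.

**Step 1: a linear program.** Consider variables $q_i(t)$ for $0\le t\le T$, and $x_{iu}(t)\ge0$ for $i\in\Gamma(u)$ and $0\le t<T$, subject to
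$$q_i(0)=1,\qquad q_i(t+1)=q_i(t)-\sum_ux_{iu}(t),\qquad\sum_iq_i(T)\le1,$$
$$x_{iu}(t)\le\tfrac12p_uq_i(t),\qquad\sum_ix_{iu}(t)\le p_u.$$
We claim that this system is feasible for $T=\lfloor8V_1\rfloor$.

Obtain $\mathcal D'$ by replacing each user, with probability $3/4$, by a user whom no campaign targets. By Proposition 2 and Markov's inequality, some deterministic policy fulfills the unit demands under $\mathcal D'$ within $T$ users with probability at least $1/2$. Apply Proposition 1 under $\mathcal D'$ to this event, and feed the sequence $y$ to that policy.

Let $q_i(t)$ be the probability that $i$ receives no unforged user in the first $t$ steps. Let $x_{iu}(t)$ be the probability that it receives an unforged user of type $u$ at step $t+1$. This requires $u\in\{z_{t+1},z'_{t+1}\}$, which is independent of the past and has probability at most $p_u/2$. Both bounds on $x$ follow. The policy always finishes on $y$, so
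$$\sum_iq_i(T)\le E[F]\le\log_2E[2^F]\le1.$$
This proves the claim. Fix a solution with the least feasible $T$.

**Step 2: a schedule of offers.** Put $K_l=2^{2^l}$. The *stage* of campaign $i$ at time $t$ is the least $l\ge1$ with $q_i(t)>1/K_l$. Since $q_i(t+1)\ge q_i(t)/2$, the stage is well defined and no stage is skipped. Let $h_i$ be the stage at time $T$. Then
$$\sum_i1/K_{h_i}\le1. \tag{5}$$

The schedule opens with $\lceil32Z(\mathbf 1)\rceil$ steps of the flow rule for $\mathbf 1$. These form stage 0 of every campaign. Then, for each $t<T$, it has 256 steps in which a user of type $u$ is offered to each $i\in\Gamma(u)$ with probability $x_{iu}(t)/(p_uq_i(t))$. The schedule has $H=O(V_1)$ steps.

The offer probabilities of the campaigns in stage $l\ge1$ sum to at most $K_l$. We can therefore make at most $K_l$ offers to them. To do so, lay the probabilities out as consecutive intervals and select those hit by a uniformly shifted copy of $\mathbb Z$.

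In a step belonging to time $t$, campaign $i$ gets an offer with probability $\rho=1-q_i(t+1)/q_i(t)\le1/2$. Since $1-\rho\ge4^{-\rho}$, we have $\rho\ge\frac12\log_2(q_i(t)/q_i(t+1))$. Over a completed stage $l$, the quantity $\log_2q_i$ drops by at least 2 if $l=1$, and by at least $2^{l-1}-1\ge2^l/4$ if $l\ge2$. Hence campaign $i$ gets at least $32\cdot2^l$ offers in expectation in every stage $0\le l<h_i$.

Fix an integer $b\ge2$. A *pass* runs the schedule with each step repeated $b$ times. It gives each user to the lowest-numbered unfinished campaign to which the user is offered. For fixed offers, this rule preserves the coordinatewise order of residual demand vectors. So smaller demands never finish later.

**Step 3: one pass succeeds with probability at least $1/2$ on geometric demands.** Suppose the demands are independent geometric variables on $\{1,2,\dots\}$ with mean $b$. Equivalently, each user is *marked* independently with probability $1/b$, and a campaign finishes when it receives a marked user.

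The *outcome* of a step consists of the type, the offers and the mark. Let $\Omega$ be the disjoint union of the outcome spaces of all steps, and let $\mu$ be the sum of their probability measures. Let $\Pi\subseteq\Omega$ be the set of realized outcomes. Let $A_{k,l}$ be the set of marked outcomes that include an offer to $k$ during its stage $l$. By Step 2:

- $\mu(A_{k,l})\ge32\cdot2^l$ for $l<h_k$.
- The sets $A_{k,0}$ are disjoint.
- For $l\ge1$, each outcome lies in at most $K_l$ of the sets $A_{k,l}$.

Fix a campaign $i$. We bound the probability that it stays unfinished by means of a random exploration of $\Omega$.

*The exploration.* Start with $U=A_{i,h_i-1}$, and keep $\Pi\cap U$ revealed as $U$ grows. Call $(k,l)$ *covered* if $\mu(A_{k,l}\cap U)\ge16\cdot2^l$. Call a pair with $1\le l\le h_k$ *visible* if it is covered or if $A_{k,l}$ meets $\Pi\cap U$.

While an unprocessed visible pair exists, process the first one in a fixed order. To process $(k,l)$, toss an independent coin with heads probability $K_l^{-2}$, and on heads add $A_{k,l-1}$ to $U$. At the end, put $s=\mu(U)$ and $\nu=|\Pi\cap U|$. We claim that
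$$E\big[e^{s/2}4^{-\nu}\big]\le1. \tag{6}$$

Give each step the factor $1/2$ if its outcome has been found, and $e^{p/2}$ otherwise, where $p\le1$ is its explored mass. Suppose a further mass $\delta$ is explored at a step whose outcome has not been found. The outcome is then found with conditional probability $\delta'\ge\delta$, and
$$(1-\delta')e^{(p+\delta)/2}+\delta'/2\le e^{p/2}\big[(1-\delta')e^{\delta'/2}+\delta'/2\big]\le e^{p/2}.$$
The steps remain independent given the revealed information, so the product of the factors is a supermartingale starting at 1. Its final value is at least $e^{s/2}(2\sqrt e)^{-\nu}$. This proves (6).

*The correct run.* Given $\Pi$, call a run of the exploration *correct* if the coin of each processed pair $(k,l)$ shows heads exactly when both of the following hold:

- Campaign $k$ is unfinished at the end of its stage $l-1$.
- The pair $(k,l-1)$ is not yet covered.

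There is exactly one correct run. Suppose that $i$ stays unfinished, and consider this run. The set $U$ is a union of sets $A_{k,l}$ for which $k$ is unfinished throughout stage $l$. So every outcome in $\Pi\cap U$ finishes some campaign $k'$. This happens in a stage $l'\ge1$ of $k'$, because stage 0 offers are exclusive.

The pair $(k',l')$ is therefore visible. Once it is processed, $(k',l'-1)$ is covered. Repeating this argument down the stages shows that $(k',0)$ is covered at the end. Distinct outcomes finish distinct campaigns, and the sets $A_{k',0}$ are disjoint. Hence
$$\nu\le s/16. \tag{7}$$

Next we bound the probability, given $\Pi$, that the coins follow the correct run. Heads at $(k,l)$ adds mass at least $8\cdot2^l$ to $U$ and has probability $4^{-2^l}$. So the heads together have probability at least $4^{-s/8}$.

The number of visible pairs of stage $l$ is at most $K_l(\nu+s/32)\le3K_ls/32$. Since $\sum_{l\ge1}1/K_l<1/3$, the tails together have probability at least
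$$\exp\Big(-\sum_{l\ge1}2K_l^{-2}\cdot\frac{3K_ls}{32}\Big)\ge e^{-s/16}.$$

Keep in (6) only the correct runs for those $\Pi$ that leave $i$ unfinished. Using (7),
$$1\ge E_\Pi\Big[\mathbf 1[i\text{ unfinished}]\;4^{-s/8}e^{-s/16}e^{s/2}4^{-s/16}\Big]\ge E_\Pi\big[\mathbf 1[i\text{ unfinished}]\,e^{s/8}\big].$$
Since $s\ge\mu(A_{i,h_i-1})\ge16\cdot2^{h_i}$, campaign $i$ stays unfinished with probability at most $e^{-2\cdot2^{h_i}}\le1/(2K_{h_i})$. By (5), the pass finishes all campaigns with probability at least $1/2$.

After a failed pass, the remaining demands are again independent and geometric. By monotonicity, at most two passes are needed in expectation.

**Step 4: general demands.** Write $Z=Z(w)$ and take $b=1+\lceil\sqrt{Z/H}\rceil$. First run the flow rule for $w$ on a Poisson number of users with mean $Zb/(b-1)$. The numbers $P_i$ of offers are independent Poisson variables with means $w_ib/(b-1)$. For $\lambda=\ln\frac b{b-1}\le\frac1{b-1}$,
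$$E\,e^{\lambda(w_i-P_i)}=\exp\Big(\lambda w_i-\frac{w_i}{b-1}\Big)\le1.$$
So $\Pr[w_i-P_i\ge k]\le(1-1/b)^k$, and the residual demands are dominated by the geometric demands of Step 3. Then repeat passes until all demands are met. The expected total number of users is at most
$$\Lambda=\frac{Zb}{b-1}+2bH\le Z+3\sqrt{ZH}+4H.$$
By averaging, some fixed number of flow steps achieves this bound, and that number is at most $\Lambda$.

**Step 5: the certificate.** A *clock value* $c$ is either a number of remaining flow steps, at most $\Lambda$, or a position in a pass. Let $\Psi(v,c)$ be the expected consumption of the above policy from residual demand $v$ and clock $c$. Define
$$\Phi(v)=\min_c\Psi(v,c).$$
Then $\Phi(w)\le\Lambda$. Let $v\ne0$, let $c$ attain the minimum, and let $(v',c')$ be the state after one user. We have
$$\Phi(v)=1+E\,\Psi(v',c')\ge1+E\,\Phi(v').$$
Either $v'=v$, or $v'=v-e_i$ for some $i\in\Gamma(u)$. So $L_f\Phi(v)\ge1$, and $\Phi$ is a certificate.

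Finally, let $\mathcal D$ be uniform on $N$ users. Then $V_1\le mN$ and $Z\le Nw([m])$. So the linear program and the set of clock values have polynomial size. Stage 0 of each pass reduces a nonzero residual demand with probability at least $1/2$. Hence the consumption from any state has a polynomially bounded second moment. Averaging polynomially many simulations for each clock value, and taking the minimum, estimates $\Phi(v)$ as required. ∎

### Proof of Theorem 3

The second and third inequalities follow from (1). Since $\hat Z(W)\ge M$, every slice satisfies $w([m])\le N+m$. So Proposition 3 gives the running time. It remains to prove the first bound.

Write $Z=Z_{flow}$. Round $N$ uses at most $4N$ users. It *succeeds* if its slice is delivered. Its *waste* is its length, minus $\alpha Z$ if it succeeds. The values of $\alpha$ in successful rounds sum to at most 1. So the consumption is at most $1+Z$ plus the total waste.

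**Waste of one round.** Let $\varepsilon_N=\max_{S\ne\emptyset}|\hat f(S)/f(S)-1|$ for the first $N$ users. Consider a round with $N\ge V_1$ and $\varepsilon_N\le1/2$, and condition on its past. Put
$$z=\alpha Z,\qquad\mathcal E=\varepsilon_NN+\sqrt{NV_1}.$$
The comparisons in the proof of Theorem 2 give
$$z\le(1+\varepsilon_N)N,\qquad\hat Z(w)\le\frac{z+V_1}{1-\varepsilon_N},\qquad\hat V(\mathbf 1)\le2V_1.$$
Here we used $Z(w)\le z+Z(\mathbf 1)$. By Proposition 3, $\Phi(w)\le z+O(\mathcal E)$.

Let $X$ be the number of users that line 3 would need without its time limit. Using estimated indices loses at most twice the largest error. So each user lowers $\Phi$ in expectation by at least $1/(1+\varepsilon_N)-1/(4N)$. As in Proposition 2,
$$E[X]\le z+O(\mathcal E).$$

Let $S$ attain $Z(w)$. Then $X$ is at least the waiting time for $w(S)$ users in the audience of $S$. This waiting time has mean $Z(w)\ge z$. By (2), its variance is at most $Z(w)/f(S)=O(NV_1)$. Thus $E(z-X)_+=O(\sqrt{NV_1})$, and therefore
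$$E(X-z)_+=O(\mathcal E),\qquad\Pr[X>4N]=O(\mathcal E/N). \tag{8}$$

There are three cases.

- If the round succeeds with $\alpha=\theta$, the algorithm stops, and the waste is $X-z$.
- If it succeeds with $\alpha<\theta$, then $z\ge(1-\varepsilon_N)N$ and the length is at most $\max\{X,N\}$. The waste is at most $(X-z)_++\varepsilon_NN$.
- If it fails, the waste is at most $4N$.

By (8), the conditional expected waste is $O(\mathcal E)$.

Theorem 1 and (2) give $E\min\{\varepsilon_N,1\}=O(\sqrt{V_1/N})$. The same bound follows for $\Pr[\varepsilon_N>1/2]$. So round $N$ has expected waste $O(\sqrt{NV_1})$. This also holds for $N<V_1$, where the waste is at most $4N$. Summing over the powers of two below $64(Z+V_1)$ gives $O(\sqrt{ZV_1}+V_1)$.

**Late rounds.** Call round $N$ *accurate* if $\varepsilon_N\le\frac12(V_1/N)^{1/4}$. For $N\ge V_1$, Theorem 1 shows that it is inaccurate with probability at most $12\exp(-\sqrt{N/V_1}/48)$.

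In an accurate round with $N\ge2(Z+V_1)$ we have $\hat Z(W)\le N$. So $\alpha=\theta$, and success ends the algorithm. By (8), such a round fails with conditional probability $O((V_1/N)^{1/4})$.

A round with $N\ge64(Z+V_1)$ is reached only if one of the five preceding rounds is inaccurate, or all five are accurate and fail. This has probability $O((V_1/N)^{5/4})$. The late rounds therefore contribute
$$\sum_N4N\cdot O\big((V_1/N)^{5/4}\big)=O(V_1).\qquad∎$$

### Proof of Theorem 4

Both constructions have one *common* type, targeted by all campaigns, and one *private* type for each campaign.

**(a)** Fix an integer $B$ and $\delta\in(0,1)$, and let $m\to\infty$. Every demand is $B$. Put $T=m\ln m$, and give the common type probability $B/T$. Choose a campaign $i^*$ uniformly at random. Its private type has probability 0, and the other private types share the remaining probability equally.

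An informed policy gives all common users to $i^*$. It finishes at time $\max\{X_1,X_2\}$. Here $X_1$ is the time until each of the other private types has appeared $B$ times, and $X_2$ is the time of the $B$-th common user. For $x\ge1$, a union bound gives
$$\Pr[X_1>xT]\le mB(2x\ln m)^Bm^{-(1-o(1))x},$$
so $E(X_1-T)_+=o(T)$. Also $E[X_2]=T$ and $\mathrm{Var}(X_2)\le T^2/B$. Hence $V(W)\le(1+B^{-1/2}+o(1))T$.

Now take a forecast-free policy. Given the users so far, $i^*$ is uniform among the campaigns whose private type has not appeared. At time $t_0=\lfloor(1-\delta)T\rfloor$, the number $J$ of these campaigns has mean $m^{\delta+o(1)}$. Its variance is at most its mean, so $E[1/J]=o(1)$.

Thus $i^*$ receives an exposure by time $t_0$ with probability at most $B\,E[1/J]=o(1)$. If it receives none, then $B$ more common users are needed, which takes $T$ users in expectation. The expected consumption, averaged over $i^*$, is at least $(2-\delta-o(1))T$. Take $B$ large and $\delta$ small.

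**(b)** Pair the campaigns. Within each pair, assign opposite signs $\sigma_i=\pm1$, uniformly and independently across pairs. The common type has probability $1/2$, and the private type of $i$ has probability $(1+\varepsilon\sigma_i)/(2m)$. All demands are 1. By symmetry, $V_1$ and $\tau$ do not depend on the signs. Moreover $V_1\le2m$ and $m\le\tau\le4m$.

We may assume that a policy never discards a usable user. Indeed, it can simulate the original policy and give away any user that the simulation would waste. Let $R_k$ be the set of unfinished campaigns when $k$ remain, and let $\sigma(R_k)$ be the sum of their signs. For $\varepsilon\le1/2$, the expected consumption is
$$\sum_{k=1}^mE\,\frac{2m}{m+k+\varepsilon\sigma(R_k)}=\sum_{k=1}^m\frac{2m}{m+k}-\varepsilon Q+O(\varepsilon^2m), \tag{9}$$
where
$$Q=\sum_{k=1}^m\frac{2m}{(m+k)^2}\,E[\sigma(R_k)].$$
The coefficients in $Q$ lie in $[1/(2m),2/m]$.

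An informed policy gives common users to negative campaigns first. While one of these remains, each exposure goes to a positive campaign with probability at most $\frac{1+\varepsilon}{3+\varepsilon}\le\frac37$. So $\sigma(R)$ dominates a $\pm1$ random walk with drift $1/7$ until the negative campaigns are finished, and it is nonnegative afterwards. Hence $E[\sigma(R_{m-j})]\ge j/7$ for $j\le m/2$, and $E[\sigma(R_k)]\ge-O(1)$ for all $k$. This gives $Q\ge m/112-O(1)$.

Now consider a policy with a log of $N$ users. Reveal to it in advance all later users up to the $m$-th common one, by which time it has finished. The number $\nu$ of private users of a given pair in these data is independent of the signs and has mean $N/m+2$. The information about that pair consists of $\nu$ coin tosses with heads probability $(1\pm\varepsilon)/2$. By Pinsker's inequality,
$$E\big|E[\sigma_i\mid\text{data}]\big|=O\big(\varepsilon\sqrt{N/m+2}\big).$$
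Each $R_k$ is a function of the data and of independent randomness. So $E[\sigma(R_k)]$, and hence $Q$, is at most $O(m\varepsilon\sqrt{N/m+2})$. For a small enough $c$, this is at most $m/300$ whenever $N\le c\tau/\varepsilon^2$ and $\varepsilon<c$.

By (9), the policy's consumption, averaged over the signs, exceeds $V_1$ by $\Omega(\varepsilon m)$. Since $V_1\le2m$, part (b) follows after decreasing $c$.

Equation (9) also shows that every policy that discards no usable user is within $1+O(\varepsilon)$ of optimal on these instances. So the lower bound $\Omega(\tau/\varepsilon^2)$ also applies to guarantees that hold with probability $1-\delta$ over the log, as in Theorem 2, for a small enough constant $\delta$. ∎
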